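# Distributionally Robust Fair Autoencoders via Quadratic Majorants

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair principal component analysis serves several subgroups with one linear map. We study what becomes possible when this map is replaced by an arbitrary continuous encoder, and the distribution of each of the $m$ subgroups ranges over its own moment-based ambiguity set of positive radius. The attainable worst-case errors are described by a finite-dimensional eigenvalue condition. It is necessary for $n$ latent coordinates and sufficient, up to an arbitrarily small error, for $n+2m-2$. An overhead of $m-1$ can be unavoidable. For two subgroups, $n$ linear features and one quadratic feature match every autoencoder with $n$ coordinates and finite worst-case errors.

We then compare one shared continuous encoder with a separate rank-$k$ PCA for each subgroup. The worst-case error ratio tends to $\gamma/(\gamma-1)$ when $n/k\to\gamma>1$, $m\to\infty$ and $m/k\to0$. For $\delta\le1/10$ and $m\ge\delta^{-2}$, guaranteeing the ratio $1+\delta$ takes $\Theta((k+\log m)/\delta)$ coordinates. Linear fair PCA needs at least $mk$ coordinates to guarantee any finite ratio.

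## 1 Introduction

A learned representation is often computed once and reused in many later decisions. If it describes one subgroup poorly, all of these decisions inherit the defect. Samadi et al. (2018) documented such disparities for principal component analysis (PCA). Fitting one PCA per subgroup avoids any conflict between subgroups, but the sensitive attribute must then be available at deployment. For this reason Vu et al. (2022) require a single, group-blind transformation.

Much is known when that transformation is a projection. Samadi et al. (2018) and Tantipongpipat et al. (2019) match the best shared subspace using a few extra dimensions. Song et al. (2024) give approximation algorithms and hardness results, and Shen et al. (2025) exploit a hidden convexity for two subgroups. Wang et al. (2025) and Fries et al. (2026) study shared subspaces under distribution shift. These works leave two questions open. What can a shared representation achieve if it need not be linear? How much does it lose against separate treatment of the subgroups?

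Empirical error cannot answer these questions, because one continuous feature can memorize a finite sample. The model of Vu et al. (2022) makes them meaningful. It gives each subgroup its own ambiguity set, defined through the first two moments, so memorization does not help. We keep these sets and optimize over all continuous encoders.

Several of our tools have close precedents. Antipodal lower bounds for continuous encoders are classical (DeVore et al., 1989), as is the duality between moment problems and polynomial majorants (Isii, 1962). Agrachev and Lerario (2012) study systems of quadratic inequalities through the inertia of combinations of the forms. Our first encoder is a continuous relative of local PCA (Kambhatla and Leen, 1997). The closest upper bounds are those of Cohen et al. (2022), who combine random projections with Lipschitz extension to reconstruct within constant factors. Terminal embeddings (Narayanan and Nelson, 2019) preserve distances to $m$ points within $1+\delta$ using $O(\delta^{-2}\log m)$ coordinates.

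**Contributions.** All results concern continuous encoders and ambiguity sets of positive radius.

- We reformulate the robust fair autoencoder problem in finite dimensions, on every instance, up to $2m-2$ latent coordinates and an arbitrarily small error. As a function of $m$, this overhead is optimal within a factor of two. One more coordinate handles the penalized objective of Vu et al. (2022) for every penalty weight.
- For a binary attribute, we show that a linear encoder with one extra quadratic feature matches any continuous encoder with finite worst-case errors.
- We determine the price of group-blindness relative to separate rank-$k$ PCA. With $n\sim\gamma k$ coordinates, $\gamma>1$, it tends to $\gamma/(\gamma-1)$ when $1\ll m\ll k$. For $k\ge(m-1)^2$, it is finite exactly when $n\ge k+m-1$. For $\delta\le1/10$ and $m\ge\delta^{-2}$, it reaches $1+\delta$ at $n=\Theta((k+\log m)/\delta)$.

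A small example shows the gain. Write $x=(u,v)\in\mathbb R^k\times\mathbb R^k$, and let one subgroup be standard Gaussian on $\{v=0\}$ and the other on $\{u=0\}$. Every projection of rank $k+1$ has error at least $(k-1)/2$ on one subgroup. Now encode $x$ as $(u+v,\ \|u\|^2-\|v\|^2)$. Decode to $(u+v,0)$ if the last coordinate is positive, and to $(0,u+v)$ otherwise. The error is $2\min\{\|u\|^2,\|v\|^2\}$, which vanishes on both subgroups and stays small when they are perturbed.

All proofs are in the appendix.

## 2 Fair Autoencoders

Throughout, $m\ge2$ and $k,n\ge1$ are integers, the subgroups are indexed by $a\in\{1,\dots,m\}$, and $\Delta$ is the probability simplex in $\mathbb R^m$. Unlabelled norms are Euclidean.

### 2.1 Autoencoders

**Definition 1 (Autoencoder).** An autoencoder of width $n$ consists of a continuous encoder $f:\mathbb R^d\to\mathbb R^n$ and a Borel decoder $g:\mathbb R^n\to\mathbb R^d$. Its loss is $\ell(x)=\|x-g(f(x))\|^2$.

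Neither map receives the sensitive attribute. We do not ask the code to conceal the attribute, which is a different goal (Olfat and Aswani, 2019). Continuity covers the usual kernel and neural encoders, and excludes encoders that jump between several PCA models. Some such restriction is needed, since a Borel bijection from $\mathbb R^d$ to $\mathbb R$ would make width one lossless.

### 2.2 The Wasserstein-type Ambiguity Sets

An *instance* consists of a dimension $d$ and, for each subgroup, a nominal mean $\hat\mu_a$, a nominal covariance $\hat\Sigma_a\succeq0$ and a radius $\varepsilon_a>0$. As in Vu et al. (2022), the set $\mathbb B_a$ contains all distributions on $\mathbb R^d$ whose mean $\mu$ and covariance $\Sigma$ satisfy

$$\|\mu-\hat\mu_a\|^2+\operatorname{tr}\Big(\Sigma+\hat\Sigma_a-2\big(\hat\Sigma_a^{1/2}\Sigma\hat\Sigma_a^{1/2}\big)^{1/2}\Big)\le\varepsilon_a .$$

The left side equals the minimum of $\mathbb E\|X-\hat X\|^2$ over pairs of random vectors with moments $(\mu,\Sigma)$ and $(\hat\mu_a,\hat\Sigma_a)$ (Gelbrich, 1990). We write

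$$R_a(\varphi)=\sup_{\mathbb Q\in\mathbb B_a}\mathbb E_{\mathbb Q}[\varphi(X)]$$

and call $R_a(\ell)$ the *risk* of subgroup $a$.

### 2.3 The Group-Aware Benchmark

For $k<d$, let $L_a$ be the affine subspace through $\hat\mu_a$ spanned by $k$ leading eigenvectors of $\hat\Sigma_a$. Projecting subgroup $a$ onto $L_a$ has risk

$$R_a^\star=R_a\big(\operatorname{dist}^2(\cdot,L_a)\big)=\big(\sqrt{e_a}+\sqrt{\varepsilon_a}\big)^2,$$

where $e_a$ is the sum of the $d-k$ smallest eigenvalues of $\hat\Sigma_a$. This is Proposition 2 of Vu et al. (2022) after a translation.

**Definition 2 (Price of group-blindness).** We set

$$\Pi(m,k,n)=\sup_{\text{instances with }d>k}\ \ \inf_{(f,g)\text{ of width }n}\ \ \max_a\ \frac{R_a(\ell)}{R_a^\star}.$$

The price is nonincreasing in $n$, since unused coordinates can be added. Linear methods cannot keep this ratio bounded with fewer than $mk$ coordinates.

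**Proposition 1 (Impossibility for affine decoders).** If $n<mk$ and the decoder is required to be affine, the supremum in Definition 2 is infinite.

## 3 Distributionally Robust Fair Autoencoders

### 3.1 Reformulation

A *quadratic* is a polynomial $q(x)=x^\top Yx+b^\top x+c$ with $Y$ symmetric. Given quadratics $q_1,\dots,q_m$ with matrices $Y_1,\dots,Y_m$, and $w\in\Delta$, write $q_w=\sum_aw_aq_a$ and $Y(w)=\sum_aw_aY_a$.

**Definition 3 (Admissibility).** The quadratics $q_1,\dots,q_m$ are *$n$-admissible* if they are nonnegative and, for every $w\in\Delta$, the matrix $Y(w)$ has at most $n$ eigenvalues smaller than $1$.

We compare two subsets of $\mathbb R^m$:

$$\begin{aligned}
\mathcal R_n&=\{r:\ \text{some autoencoder of width }n\text{ has }R_a(\ell)\le r_a\text{ for all }a\},\\
\mathcal S_n&=\{r:\ \text{some }n\text{-admissible family has }R_a(q_a)\le r_a\text{ for all }a\}.
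\end{aligned}$$

The first is defined by a search over function spaces. The second involves only the coefficients of $m$ quadratics.

**Theorem 1 (Reformulation).** For every instance and every $n$,

$$\mathcal R_n\ \subseteq\ \mathcal S_n\ \subseteq\ \operatorname{cl}\mathcal R_{n+2m-2}.$$

If $n\ge(m-1)^2$, there is an instance with $\mathcal S_n\not\subseteq\operatorname{cl}\mathcal R_{n+m-2}$.

The inclusions follow from two steps. Moment duality first replaces the loss, for each subgroup, by a quadratic majorant with the same risk. The next proposition then describes which families of majorants can occur.

**Proposition 2 (Quadratic majorants).**

1. If an autoencoder of width $n$ satisfies $\ell\le\min_aq_a$, then the quadratics $q_a$ are $n$-admissible.
2. If they are $n$-admissible and $\eta>0$, some autoencoder of width $n+2m-2$ with a continuous decoder satisfies $\ell\le(1+\eta)\min_aq_a+\eta$.

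The encoder in part 2 spends $m-1$ coordinates on weights $w$ that favor the smallest values $q_a(x)$. It spends the rest on the directions in which $Y(w)$ is below $1$. These directions rotate with $w$, and a generic linear map with $n+m-1$ rows records them for all $w$ at once.

### 3.2 The Penalized Objective

Let $\hat p_a>0$ be the subgroup proportions and let $\lambda\ge0$. Applied to an autoencoder, the objective of Vu et al. (2022) is

$$J(\ell)=\sup_{\mathbb Q_1\in\mathbb B_1,\dots,\mathbb Q_m\in\mathbb B_m}\Big\{\sum_a\hat p_a\mathbb E_{\mathbb Q_a}[\ell]+\lambda\max_{a,a'}\big|\mathbb E_{\mathbb Q_a}[\ell]-\mathbb E_{\mathbb Q_{a'}}[\ell]\big|\Big\},$$

with $J(\ell)=\infty$ if some risk is infinite. Let $v_n$ be its infimum over autoencoders of width $n$.

For large $\lambda$ this objective is not monotone in the loss, so we also need minorants. Put $c_b^{aa'}=\hat p_b+\lambda(\mathbf 1_{b=a}-\mathbf 1_{b=a'})$ and $t_+=\max\{t,0\}$, and define

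$$s_n=\inf\ \max_{a\ne a'}\sum_b\Big[(c_b^{aa'})_+\,R_b(q_b)+(-c_b^{aa'})_+\,R_b(-u_b)\Big].\tag{1}$$

The infimum is over $n$-admissible families $(q_a)$ and quadratics $(u_a)$ with $u_a\le q_b$ for all $a,b$.

**Corollary 1 (Reformulation with a fairness penalty).** For every instance and every $\lambda\ge0$, we have $v_{n+2m-1}\le s_n\le v_n$.

### 3.3 Binary Sensitive Attributes

Admissibility gives, for each $w$, a subspace of codimension at most $n$ on which $v^\top Y(w)v\ge\|v\|^2$. With two subgroups, one subspace works for all $w$. This removes almost all nonlinearity from the encoder.

**Theorem 2 (One quadratic feature).** Let $m=2$ and $n<d$, and let $q_1,q_2$ be $n$-admissible. There are $V\in\mathbb R^{d\times n}$ with $V^\top V=I_n$ and affine maps $g_1,g_2$ such that

$$f(x)=\big(V^\top x,\ q_1(x)-q_2(x)\big),\qquad g(y,t)=\begin{cases}g_1(y)&t\le0,\\ g_2(y)&t>0\end{cases}$$

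satisfy $\ell\le\min\{q_1,q_2\}$. Hence $\mathcal S_n\subseteq\mathcal R_{n+1}$. Every autoencoder of width $n$ with finite risks is matched or improved, on both subgroups, by one of this form.

## 4 The Price of Group-Blindness

### 4.1 Few Subgroups

We apply the reformulation to multiples of $\operatorname{dist}^2(\cdot,L_a)$. A convex combination of rank-$k$ orthogonal projectors has trace $k$, so few of its eigenvalues are large. This yields the correct limiting constant.

**Theorem 3 (Sharp price).**

1. If $n\ge k+2m-2$, then
$$1-\frac{k}{n-2m+3}\ \le\ \frac1{\Pi(m,k,n)}\ \le\ 1-\frac1m\Big\lfloor\frac{mk}{n+1}\Big\rfloor .$$
In particular, $\Pi(m,k,n)\to\gamma/(\gamma-1)$ as $m\to\infty$, $m/k\to0$ and $n/k\to\gamma\in(1,\infty)$.
2. If $k+2m-2\le n\le\frac{mk}{m-1}-1$, then $\Pi(m,k,n)=m$. For $m=2$ this holds throughout $k+1\le n\le2k-1$.
3. If $k\ge(m-1)^2$, then $\Pi(m,k,n)<\infty$ if and only if $n\ge k+m-1$.

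Thus, for two subgroups and $k\ge2$, one extra coordinate lowers the price from infinity to exactly two.

### 4.2 Many Subgroups

Intersections of attributes can make $m$ much larger than $k$, and an overhead of order $m$ is then too costly. A second encoder avoids it. It averages the projections of $x$ onto the nearly closest subspaces $L_a$ and sketches the average. Averaging moves the point closer to $x$, and this gain offsets the first-order error of the sketch.

**Theorem 4 (Logarithmic dependence on the number of subgroups).** Let $\omega=\sqrt{2k+1}+2\sqrt{\log m}$. If $n>\omega^2+1$, then

$$\Pi(m,k,n)\le\frac{n-1}{n-1-\omega^2}.$$

If $0<\delta\le1/10$ and $m\ge\delta^{-2}$, the least width $n_\delta$ with $\Pi(m,k,n_\delta)\le1+\delta$ satisfies

$$\frac{\max\{k,\lfloor\log_9m\rfloor\}}{10\,\delta}\ \le\ n_\delta\ \le\ 2+\Big(1+\frac1\delta\Big)\omega^2 .$$

In this range, $n_\delta=\Theta((k+\log m)/\delta)$ with absolute constants.

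**Remark 1 (Scope).** These results describe what continuous representations can achieve. We do not bound the Lipschitz constants of the constructions, or give an efficient algorithm for problem (1). The limiting constant when $m$ is not $o(k)$ remains open, as does the exact overhead in Theorem 1 for $m\ge3$.

## A Proofs

We use the Borsuk–Ulam theorem in this form: a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^n$, with $n<d$, takes the same value at some antipodal pair (Matoušek, 2003).

Every quadratic can be written as $q(x)=\langle Q,\Omega(x)\rangle$, where $\Omega(x)=\binom1x\binom1x^\top$ and $Q$ is symmetric. It is nonnegative exactly when $Q\succeq0$, and then $Y\succeq0$.

### A.1 Proofs of Section 2

Let $L_1,\dots,L_m$ be $k$-dimensional linear subspaces of $\mathbb R^d$, $d>k$, with orthogonal projectors $P_a$. Their *test instance* has $\hat\mu_a=0$, $\hat\Sigma_a=P_a$ and $\varepsilon_a=\varepsilon$. On this instance $R_a^\star=\varepsilon$.

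**Proof of Proposition 1.** Take the test instance of $m$ mutually orthogonal subspaces of $\mathbb R^{mk}$. If $g$ is affine and $n<mk$, there is a unit vector $u$ for which $u^\top g$ equals a constant $c$. Then $\ell(x)\ge(u^\top x-c)^2$, so $R_a(\ell)\ge u^\top P_au$. These lower bounds sum to one. Some ratio $R_a(\ell)/R_a^\star$ is therefore at least $1/(m\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

### A.2 Proofs of Section 3

The first lemma is standard moment duality (Isii, 1962). We prove it because our losses need not be semicontinuous.

**Lemma 1.** Let $\varphi:\mathbb R^d\to\mathbb R$ be Borel and either nonnegative or nonpositive, with $R_a(\varphi)$ finite. Some quadratic $q\ge\varphi$ has $R_a(q)=R_a(\varphi)$.

*Proof.* Let $\mathcal C=\{\mathbb E_{\mathbb Q}[\Omega(X)]:\mathbb Q\in\mathbb B_a\}$. Mixing the pairs $(X,\hat X)$ of Section 2.2 shows that $\mathcal C$ is convex. Adding small independent Gaussian noise to $\hat X$ shows that $\mathcal C$ contains some $\Omega_0\succ0$.

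Membership in $\mathbb B_a$ depends only on the moments. Hence the convex sets

$$\operatorname{conv}\{(\Omega(x),t):x\in\mathbb R^d,\ t\le\varphi(x)\}\qquad\text{and}\qquad\mathcal C\times(R_a(\varphi),\infty)$$

are disjoint. Separate them within the affine space where the upper left entry of $\Omega$ is one. This gives a nonconstant function $\langle Q,\Omega\rangle-\beta t$ that is nonnegative on the first set and nonpositive on the second.

Letting $t\to-\infty$ shows $\beta\ge0$. If $\beta=0$, then $Q\succeq0$, $Q\ne0$ and $\langle Q,\Omega_0\rangle\le0$, which is impossible. So $q(x)=\langle Q,\Omega(x)\rangle/\beta$ satisfies $q\ge\varphi$ and $R_a(q)\le R_a(\varphi)$. ∎

We also use a standard softmax estimate. For real $t_1,\dots,t_m$ and $\beta>0$, the weights $w\in\Delta$ with $w_a\propto e^{-\beta t_a}$ satisfy

$$\sum_aw_at_a=-\frac1\beta\log\sum_ae^{-\beta t_a}-\frac1\beta\sum_aw_a\log w_a\le\min_at_a+\frac{\log m}\beta.\tag{2}$$

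**Proof of Proposition 2.** *Part 1.* The quadratics are nonnegative because $\ell$ is. Suppose some $Y(w)$ has $n+1$ eigenvalues below $1$. Then $x^\top Y(w)x\le(1-c)\|x\|^2$ on an $(n+1)$-dimensional subspace, for some $c>0$. For each $t>0$, Borsuk–Ulam gives $x$ in that subspace with $\|x\|=t$ and $f(x)=f(-x)$. The two points share a reconstruction, so

$$2t^2\le\ell(x)+\ell(-x)\le q_w(x)+q_w(-x)\le2(1-c)t^2+2q_w(0).$$

This fails for large $t$.

*Part 2.* Let $H(w)$ be the positive part of the symmetric matrix $I-Y(w)$. It is continuous in $w$ and has rank at most $n$. It is also semialgebraic in $w$, being the unique symmetric $H$ with $H\succeq0$, $H\succeq I-Y(w)$ and $H(H-I+Y(w))=0$.

We use two facts about semialgebraic maps (Bochnak et al., 1998, Sections 2.8 and 9.3). Such a map does not increase dimension. Moreover, the dimension of its domain is at most that of its image plus the largest dimension of a fiber. Consequently

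$$\mathcal Z=\{(w,v):w\in\Delta,\ v\in\operatorname{range}H(w),\ \|v\|=1\}$$

has dimension at most $N-1$, where $N=n+m-1$. The triples $(\Phi,w,v)$ with $\Phi\in\mathbb R^{N\times d}$, $(w,v)\in\mathcal Z$ and $\Phi v=0$ form a set of dimension at most $(N-1)+N(d-1)<Nd$. Some $\Phi$ therefore occurs in no such triple, and it satisfies

$$\ker\Phi H(w)=\ker H(w)\qquad\text{for all }w\in\Delta.$$

On this kernel, $v^\top Y(w)v\ge\|v\|^2$. Thus $\|\Phi H(w)v\|$ is positive on the compact set

$$\{(w,v):w\in\Delta,\ \|v\|=1,\ (1+\eta)v^\top Y(w)v\le1\}.$$

Rescale $\Phi$ so that $\|\Phi H(w)v\|\ge1$ there, and put $E(w)=\Phi H(w)$. Since $Y(w)\succeq0$,

$$(1+\eta)Y(w)+E(w)^\top E(w)\succeq I\qquad\text{for all }w\in\Delta.\tag{3}$$

Let $\beta=(1+\eta)(\log m)/\eta$. For $t\in\mathbb R^{m-1}$, set $t_m=0$ and $w_a(t)\propto e^{-\beta t_a}$. With $t(x)=(q_a(x)-q_m(x))_{a<m}$, define

$$\begin{aligned}
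f(x)&=\big(t(x),\ E(w(t(x)))\,x\big),\\
g(t,y)&=\arg\min_z\ \Big\{(1+\eta)q_{w(t)}(z)+\|E(w(t))z-y\|^2\Big\}.
\end{aligned}$$

The width is $(m-1)+N=n+2m-2$, and $f$ is continuous. By (3), the minimizer is unique and continuous in $(t,y)$.

The minimized quadratic is nonnegative, so by (3) its value at any $z$ is at least $\|z-g(t,y)\|^2$. Take $(t,y)=f(x)$ and $z=x$. The second term vanishes, and (2) gives

$$\ell(x)\le(1+\eta)\,q_{w(t(x))}(x)\le(1+\eta)\min_aq_a(x)+\eta.\qquad∎$$

The next two lemmas supply the lower bounds. From now on, $\rho(x)=\min_a\operatorname{dist}(x,L_a)$.

**Lemma 2.** If an autoencoder has all risks at most $C\varepsilon$ on a test instance, then

$$\sqrt{\ell(x)}\le\sqrt C\,\big(\rho(x)+\sqrt\varepsilon\,(1+\|x\|)\big)\qquad\text{for all }x.$$

*Proof.* Fix $a$ and take $q\ge\ell$ from Lemma 1. Let $v$ be a unit vector, $\hat X\sim\mathcal N(0,P_a)$, and $\xi$ an independent uniform sign. The law of $\hat X+\sqrt\varepsilon\,\xi v$ lies in $\mathbb B_a$, so

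$$q(0)+\langle Y,P_a\rangle+\varepsilon\,v^\top Yv\le C\varepsilon .$$

All three terms are nonnegative. Hence $q(0)\le C\varepsilon$, $P_aYP_a\preceq C\varepsilon I$ and $Y\preceq CI$. The matrix $Q\succeq0$ defines a seminorm whose value at $(1,x)$ is $\sqrt{q(x)}$. Apply the triangle inequality to $(1,x)=(1,0)+(0,P_ax)+(0,x-P_ax)$, and minimize over $a$. ∎

**Lemma 3.** Let $k\ge(m-1)^2$. There are $k$-dimensional subspaces $L_1,\dots,L_m$ of $\mathbb R^{k+m-1}$ with the following property. For every $C>0$ and all sufficiently small $\varepsilon$, no autoencoder of width $k+m-2$ has all risks at most $C\varepsilon$ on their test instance.

*Proof.* Split vectors into blocks $x=(x_0,x_1,\dots,x_m)$, where $x_0$ has $k-(m-1)^2$ entries and each other block has $m-1$. Let $L_a=\{x:x_a=0\}$. Following the deleted product method (Matoušek, 2003), we map the unit sphere into $\bigcup_aL_a$ so that antipodal points stay apart.

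For nonzero $y\in\mathbb R^{m-1}$, put $\tilde y=(y,0)\in\mathbb R^m$ and

$$\theta_a(y)=\min\{1,2\|y\|\}\ \frac{2\tilde y_a-\max_b\tilde y_b-\min_b\tilde y_b}{\max_b\tilde y_b-\min_b\tilde y_b}.$$

With $\theta(0)=0$, the map $\theta$ is continuous and odd, and takes values in $[-1,1]^m$. One of its coordinates equals $-1$ whenever $\|y\|\ge1/2$.

For a unit vector $z$, let $z'$ be $z$ with its last block replaced by $(2\|z_m\|-1)_+z_m$. Then $z'\ne0$, because if all other blocks vanish we have $\|z_m\|=1$ and $z'=z$. By compactness, $\|z'\|\ge c$ for some $c>0$. Define

$$x(z)_0=z_0,\qquad x(z)_a=\big(1+\theta_a(z_m)\big)z'_a\quad(1\le a\le m).$$

If $\|z_m\|\le1/2$, then $x(z)\in L_m$. Otherwise some $\theta_a(z_m)=-1$, and $x(z)\in L_a$. Moreover, $\|x(z)\|\le2$ and $x(z)-x(-z)=2z'$.

For any encoder of width $k+m-2$, Borsuk–Ulam gives $z$ with $f(x(z))=f(x(-z))$. These two points are at least $2c$ apart, so $\sqrt\ell\ge c$ at one of them. If all risks were at most $C\varepsilon$, Lemma 2 would give $c\le3\sqrt{C\varepsilon}$, which is false for small $\varepsilon$. ∎

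We record one more fact, for any $k$-dimensional affine subspaces $L_a$:

$$\text{the quadratics }\ m\operatorname{dist}^2(\cdot,L_a)\ \text{ are }k\text{-admissible}.\tag{4}$$

Indeed, each $w\in\Delta$ has some $w_a\ge1/m$, and then $v^\top Y(w)v\ge\|v\|^2$ for all $v$ normal to $L_a$.

**Proof of Theorem 1.** Let $r\in\mathcal R_n$, witnessed by a loss $\ell$. Lemma 1 gives $q_a\ge\ell$ with $R_a(q_a)\le r_a$, and Proposition 2(1) gives $r\in\mathcal S_n$. If $r\in\mathcal S_n$, Proposition 2(2) gives $(1+\eta)r+\eta\mathbf 1\in\mathcal R_{n+2m-2}$ for every $\eta>0$.

For the last claim, take the instance of Lemma 3 with $k=n$, $C=2m$ and $\varepsilon$ small. By (4), $m\varepsilon\mathbf 1\in\mathcal S_n$. Every point of $\mathcal R_{n+m-2}$ has a coordinate above $2m\varepsilon$. ∎

**Proof of Corollary 1.** The distributions $\mathbb Q_b$ are chosen independently. For a loss with finite risks, expanding the absolute value therefore gives

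$$J(\ell)=\max_{a\ne a'}\sum_b\Big[(c_b^{aa'})_+R_b(\ell)+(-c_b^{aa'})_+R_b(-\ell)\Big].\tag{5}$$

Lemma 1, applied to $\ell$ and $-\ell$, gives quadratics $u_b\le\ell\le q_b$ with $R_b(q_b)=R_b(\ell)$ and $R_b(-u_b)=R_b(-\ell)$. They are feasible in (1) by Proposition 2(1). Hence $s_n\le v_n$.

Conversely, take a feasible point of (1), put $\tau=(1+\eta)\min_aq_a+\eta$, and take $(f,g)$ from Proposition 2(2). Fix a unit vector $e$ and define the continuous functions

$$\alpha(x)=e^\top\big(x-g(f(x))\big),\qquad h(x)=\alpha(x)+\sqrt{\alpha(x)^2+\tau(x)-\ell(x)} .$$

Append $h(x)$ to the code, and let the decoder add $h(x)e$ to its output. The new loss is $\ell-2h\alpha+h^2=\tau$. Since $u_b\le\tau\le(1+\eta)q_b+\eta$ for every $b$, formula (5) and $\eta\to0$ give $v_{n+2m-1}\le s_n$. ∎

Theorem 2 needs a subspace version of the lemma of Yuan (1990). It is a real counterpart of results of Li and Sze (2008) on higher-rank numerical ranges, whose proofs also use canonical forms.

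**Lemma 4.** Let $A,B$ be real symmetric $d\times d$ matrices and let $n<d$. Suppose $(1-t)A+tB$ has at most $n$ negative eigenvalues for every $t\in[0,1]$. Then both forms are nonnegative on a common subspace of dimension $p=d-n$.

*Proof.* Call a pair *generic* if $B$ is invertible and $B^{-1}A$ has $d$ distinct complex eigenvalues. Generic pairs are dense, being the complement of the zero set of a nonzero polynomial. For $\eta>0$, choose one within $\eta/2$ of $(A+\eta I,B+\eta I)$ in operator norm. All its convex combinations have at least $p$ positive eigenvalues. By compactness of the Grassmannian as $\eta\to0$, it suffices to treat such a pair, which we again call $(A,B)$.

Complex eigenvectors $v,v'$ of $B^{-1}A$ with different eigenvalues satisfy $v^\top Av'=v^\top Bv'=0$. So $\mathbb R^d$ splits into lines, one per real eigenvalue, and planes, one per conjugate pair. These pieces are mutually orthogonal for both forms. Call a vector *good* if both forms are positive on it. It suffices to find $p$ good vectors that use disjoint sets of pieces.

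On a plane, use the basis $\operatorname{Re}v,\operatorname{Im}v$. Since $v^\top A\bar v=v^\top B\bar v=0$, both forms have trace zero in this basis. The plane thus contributes at most one positive eigenvalue to each combination. No convex combination vanishes on it, because $B$ is nondegenerate there and the eigenvalues are not real. At $(\cos\phi,\sin\phi)$, the two forms are linear functions of $(\cos2\phi,\sin2\phi)$. The segment joining these linear functions misses zero, so the plane contains a good vector.

Take one good vector from each plane and from each line on which both forms are positive. Suppose $p'>0$ vectors are still missing. For each $t\in[0,1]$, the form $(1-t)A+tB$ is then positive on at least $p'$ of the remaining lines.

On a remaining line, the set of $t\in[0,1]$ where this form is positive is empty, or has the form $[0,\alpha_i)$, or has the form $(\beta_j,1]$. Taking $t=0$ and $t=1$ shows that there are at least $p'$ lines of each of the last two kinds. Order them so that $\alpha_1\ge\alpha_2\ge\cdots$ and $\beta_1\le\beta_2\le\cdots$. Then

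$$\beta_{p'+1-i}<\alpha_i\qquad(1\le i\le p'),$$

since otherwise at most $(i-1)+(p'-i)<p'$ remaining lines would be positive at $t=\alpha_i$.

Pair the lines accordingly. If $v,v'$ span the two lines of a pair, every convex combination of $A$ and $B$ is positive on $v$ or on $v'$. The minimax theorem for $2\times2$ games gives $\theta\in[0,1]$ for which $\sqrt\theta\,v+\sqrt{1-\theta}\,v'$ is good. This supplies the missing $p'$ vectors. ∎

**Lemma 5.** Let $V\in\mathbb R^{d\times n}$ satisfy $V^\top V=I_n$. Let $q_1,\dots,q_m$ be nonnegative quadratics with $v^\top Y_av\ge\|v\|^2$ for all $v\in\ker V^\top$ and all $a$. Then the encoder $f(x)=\big(V^\top x,(q_a(x)-q_m(x))_{a<m}\big)$, with a decoder that switches between $m$ affine maps of $V^\top x$, achieves $\ell\le\min_aq_a$.

*Proof.* The minimizer $g_a(y)$ of $q_a$ on $\{z:V^\top z=y\}$ is unique and affine in $y$. For $z=g_a(V^\top x)$, we have $x-z\in\ker V^\top$, so first-order optimality gives

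$$q_a(x)=q_a(z)+(x-z)^\top Y_a(x-z)\ge\|x-z\|^2.$$

The last $m-1$ coordinates determine the first index $a$ that minimizes $q_a(x)$. The decoder applies that $g_a$. ∎

**Proof of Theorem 2.** Apply Lemma 4 to $Y_1-I$ and $Y_2-I$. Choose $V$ so that $\ker V^\top$ is the resulting subspace, and apply Lemma 5. The last assertion follows from $\mathcal R_n\subseteq\mathcal S_n$. ∎

### A.3 Proofs of Section 4

**Lemma 6.** Let $d>\max\{k,n\}$ and $0\le\sigma<1$. Suppose that at most $m$ linear subspaces of dimension $k$ in $\mathbb R^d$ satisfy $\rho^2\le1-\sigma$ on the unit sphere. Then $\Pi(m,k,n)\ge1/(1-\sigma)$.

*Proof.* Repeat subspaces to obtain exactly $m$. If $\Pi(m,k,n)<C$, then for each $\varepsilon$ the test instance has an autoencoder of width $n$ with all risks at most $C\varepsilon$. Some antipodal pair of unit vectors shares a code, so $\ell\ge1$ at one of them. Lemma 2 gives $1\le\sqrt C(\sqrt{1-\sigma}+2\sqrt\varepsilon)$. Let $\varepsilon\to0$. ∎

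**Proof of Theorem 3.** *Part 1.* Put $p=n-2m+2\ge k$ and $C=(p+1)/(p+1-k)$. Given an instance, let $q_a=C\operatorname{dist}^2(\cdot,L_a)$, and let $P_a$ project onto the directions of $L_a$. Then $Y(w)=C(I-\sum_aw_aP_a)$.

Eigenvalues of $Y(w)$ below $1$ correspond to eigenvalues of $\sum_aw_aP_a$ above $k/(p+1)$. That matrix is positive semidefinite with trace $k$, so there are at most $p$ of them. Proposition 2(2) gives an autoencoder of width $n$ with $R_a(\ell)\le(1+\eta)CR_a^\star+\eta$. Since $R_a^\star>0$, letting $\eta\to0$ shows $\Pi\le C$.

For the lower bound, assume only $n\ge k$ and let $d=n+1$. Let $L_a$ be spanned by the coordinate vectors with indices $(a-1)k+1,\dots,ak$, read modulo $d$. Each index is used at least $\lfloor mk/d\rfloor$ times. Every unit vector therefore has $\max_a\|P_ax\|^2\ge\lfloor mk/d\rfloor/m$, and Lemma 6 gives

$$\Pi(m,k,n)\ge\frac{m}{m-\lfloor mk/(n+1)\rfloor}.\tag{6}$$

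In the stated limit, both bounds on $1/\Pi$ tend to $1-1/\gamma$.

*Part 2.* In the stated ranges the floor in (6) equals $m-1$, so $\Pi\ge m$. The reverse inequality follows from (4), using Proposition 2(2) in general and Theorem 2 when $m=2$.

*Part 3.* Lemma 3 gives $\Pi=\infty$ for $n\le k+m-2$.

For the converse, the direction spaces of the $L_a$ lie in a subspace $W$ of dimension $\min\{d,mk\}$. Consider the maximum, over subspaces $W_0\subset W$ of codimension $k$, of

$$\min_a\ \min_{v\in W_0,\ \|v\|=1}\|v-P_av\|^2 .$$

It is positive, because finitely many subspaces of equal dimension have a common complement. It is also continuous in $(P_1,\dots,P_m)$. By compactness, it is at least some $c\in(0,1]$ depending only on $m$ and $k$.

The quadratics $c^{-1}\operatorname{dist}^2(\cdot,L_a)$ now satisfy the hypothesis of Lemma 5 with $\ker V^\top=W_0\oplus W^\perp$, for a maximizing $W_0$. Hence $\Pi(m,k,k+m-1)\le1/c$. ∎

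The next lemma is the ball intersection argument familiar from proofs of Kirszbraun's extension theorem. For a random vector, write $\operatorname{sd}(X)=(\mathbb E\|X-\mathbb EX\|^2)^{1/2}$.

**Lemma 7.** Let $U\subseteq\mathbb R^d$ and $\tau:U\to[0,\infty)$. Suppose $\operatorname{sd}(X)^2\le\mathbb E[\tau(X)]$ for every finitely supported random vector $X$ in $U$. Then some $c\in\mathbb R^d$ has $\|x-c\|^2\le\tau(x)$ for all $x\in U$.

*Proof.* Closed balls are compact, so it suffices to treat finite nonempty $U$. The function $\mathbb E[\|X-c\|^2-\tau(X)]$ is convex in $c\in\operatorname{conv}U$ and linear in the law of $X$. For each law, its minimum over $c$ is $\operatorname{sd}(X)^2-\mathbb E[\tau(X)]\le0$. The minimax theorem gives one $c$ that works for all laws. ∎

**Proof of Theorem 4.** Fix an instance and $\eta>0$, and put $s=\omega/\sqrt{n-1}<1$.

*Step 1: the sketch.* Each space $W_{ab}=\operatorname{span}(L_a-L_b)$ has dimension at most $2k+1$. Let $T$ be the convex hull of the unit balls of these $m^2$ spaces. Let $\|\cdot\|_T$ be the norm on $W=\operatorname{span}T$ with unit ball $T$. Then

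$$\|y-y'\|_T\le\|y-y'\|\qquad\text{for }y,y'\in\textstyle\bigcup_aL_a.\tag{7}$$

Let $G$ be a standard Gaussian vector. The norm of its projection onto $W_{ab}$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt{2k+1}$. Gaussian concentration therefore gives

$$\mathbb E\max_{v\in T}\langle G,v\rangle\le\sqrt{2k+1}+\sqrt{2\log m^2}=\omega.$$

We use the inequality of Gordon (1988). For a nonempty closed subset $S$ of the unit sphere and an $n\times d$ standard Gaussian matrix $\Phi$,

$$\mathbb E\min_{v\in S}\|\Phi v\|\ge\frac n{\sqrt{n+1}}-\mathbb E\max_{v\in S}\langle G,v\rangle .$$

Let $S$ be the set of unit vectors in $T/s$. The right side is at least $n/\sqrt{n+1}-\sqrt{n-1}>0$. So we can fix a matrix $\Phi$ whose kernel misses $S$, and then $\|v\|\le s\|v\|_T$ on $W\cap\ker\Phi$. Since $\Phi$ is injective on a complement of this subspace in $W$, there is a finite $\kappa$ with

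$$\|v\|\le s\|v\|_T+\kappa\|\Phi v\|\qquad\text{for all }v\in W.\tag{8}$$

*Step 2: the encoder.* Let $\pi_a(x)$ be the projection of $x$ onto $L_a$, and let $w_a(x)\propto\exp(-\beta\|x-\pi_a(x)\|^2)$. Define

$$z(x)=\sum_aw_a(x)\pi_a(x),\qquad f(x)=\Phi z(x),\qquad\nu(x)=\sum_aw_a(x)\|\pi_a(x)-z(x)\|^2 .$$

The encoder $f$ is continuous, and by (2),

$$\|x-z(x)\|^2+\nu(x)=\sum_aw_a(x)\|x-\pi_a(x)\|^2\le\rho(x)^2+\frac{\log m}\beta.\tag{9}$$

*Step 3: inputs with nearby codes.* Let $X$ be finitely supported, with $f(X)$ confined to a set of diameter at most $h$. Given $X$, let $\Xi=\pi_a(X)$ with probability $w_a(X)$. Put $Z=z(X)=\mathbb E[\Xi\mid X]$, and let primes denote an independent copy.

Then $Z-Z'=\mathbb E[\Xi-\Xi'\mid X,X']\in W$. By (7) and (8),

$$\|Z-Z'\|\le s\,\mathbb E\big[\|\Xi-\Xi'\|\ \big|\ X,X'\big]+\kappa h .$$

Taking $L^2$ norms gives $\operatorname{sd}(Z)\le s\operatorname{sd}(\Xi)+\kappa h$. Write $\zeta=\operatorname{sd}(Z)$ and $b=(\mathbb E[\nu(X)])^{1/2}$. The law of total variance gives $\operatorname{sd}(\Xi)^2=\zeta^2+b^2$, so

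$$\zeta-s\sqrt{\zeta^2+b^2}\le\kappa h .$$

As a function of $\zeta$, the left side has slope at least $1-s$ and vanishes at $sb/\sqrt{1-s^2}$. Combining this with Cauchy–Schwarz and (9),

$$\begin{aligned}
\operatorname{sd}(X)&\le\big(\mathbb E\|X-Z\|^2\big)^{1/2}+\frac{sb}{\sqrt{1-s^2}}+\frac{\kappa h}{1-s}\\
&\le\left(\frac{\mathbb E[\rho(X)^2]+(\log m)/\beta}{1-s^2}\right)^{1/2}+\frac{\kappa h}{1-s}.
\end{aligned}$$

Square this using $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. We can then choose $\beta$ large and $h>0$ small, independently of $X$, so that

$$\operatorname{sd}(X)^2\le\mathbb E[\tau(X)],\qquad\text{where }\ \tau(x)=\frac{1+\eta}{1-s^2}\,\rho(x)^2+\eta .$$

*Step 4: the decoder.* Take a locally finite open cover $(O_i)$ of $\mathbb R^n$ by sets of diameter at most $h$, with a subordinate partition of unity $(\psi_i)$. By Step 3 and Lemma 7, there are points $c_i$ with $\|x-c_i\|^2\le\tau(x)$ whenever $f(x)\in O_i$.

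The decoder $g=\sum_i\psi_ic_i$ is continuous, and convexity gives $\ell\le\tau$. Thus $R_a(\ell)\le(1+\eta)R_a^\star/(1-s^2)+\eta$. Letting $\eta\to0$ proves $\Pi\le1/(1-s^2)$, which is the first claim. This bound is at most $1+\delta$ once $n\ge1+(1+1/\delta)\omega^2$, which gives the upper bound on $n_\delta$.

*Step 5: the lower bound.* Put $r=\lfloor1/(5\delta)\rfloor$. The assumptions give $2\le r\le\sqrt m$ and $r\ge1/(10\delta)$.

First take $r$ mutually orthogonal $k$-dimensional subspaces of $\mathbb R^{rk}$. If $n<rk$, Lemma 6 applies with $\sigma=1/r>\delta$ and gives $\Pi>1+\delta$. Hence $n_\delta\ge rk$.

Next let $j=\lfloor\log_9m\rfloor$. We may assume $j>k$. Split $\mathbb R^{rj}$ into $r$ orthogonal blocks of dimension $j$. The unit sphere of each block has a $1$-net of at most $3^j$ points, and every unit vector of the block has inner product at least $1/2$ with some net point. There are at most $r3^j\le m$ net points in total. Place each one in a $k$-dimensional linear subspace.

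Every unit vector of $\mathbb R^{rj}$ has squared norm at least $1/r$ in some block. Its squared projection onto one of these subspaces is therefore at least $1/(4r)>\delta$. Lemma 6 gives $\Pi>1+\delta$ for $n<rj$. Thus $n_\delta\ge r\max\{k,j\}\ge\max\{k,j\}/(10\delta)$. ∎
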